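# Efficient active learning of sparse halfspaces with bounded noise and arbitrary covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider active learning of a homogeneous $s$-sparse halfspace in $\mathbb R^d$ when each label is flipped with probability at most $\eta<\frac12$. Polynomial-time algorithms that use $\mathrm{poly}(s,\ln d,\ln\frac1\epsilon,\frac1{1-2\eta})$ labels are known for *isotropic* log-concave distributions [Zhang, Shen and Awasthi, 2020; Zhang and Li, 2021]. Isotropy cannot be arranged by whitening, because whitening destroys sparsity. We give a polynomial-time algorithm for *every* mean-zero log-concave distribution, with unknown and arbitrarily ill-conditioned covariance. For all but a $\beta$ fraction of the supports, and for every target on such a support and every bounded noise, it reaches excess error $\epsilon$ with $\tilde O\big(\frac{s^8}{\beta(1-2\eta)^2}\,\mathrm{polylog}(d,\frac1\epsilon)\big)$ labels. This bound does not depend on the covariance. For isotropic data the same algorithm handles every support with $\tilde O\big(\frac{s}{(1-2\eta)^2}\,\mathrm{polylog}(d,\frac1\epsilon)\big)$ labels. The main tool is a randomized greedy pursuit that hides the relevant features among random decoys.

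## 1 Introduction

A learner of halfspaces often faces three difficulties together: labels are noisy, labels are costly, and most features are irrelevant.

**Noise-tolerant learning.** Under bounded (Massart) noise, an adversary chooses for each example a flip probability of at most $\eta<\frac12$. The noise can be biased, so methods for regression with mean-zero errors do not apply directly.

**Label-efficient learning.** An active learner chooses which unlabeled examples to have labeled. The goal is a number of labels that is polylogarithmic in $1/\epsilon$, where $\epsilon$ is the excess error.

**Attribute-efficient learning.** If only $s$ of the $d$ features matter, the number of labels should be polynomial in $s$ and $\ln d$.

Zhang, Shen and Awasthi [1] met all three requirements in polynomial time for isotropic log-concave distributions, using $\tilde O\big(\frac{s}{(1-2\eta)^4}\mathrm{polylog}(d,\frac1\epsilon)\big)$ labels. Zhang and Li [2] lowered the noise dependence to the optimal $(1-2\eta)^{-2}$. They also allowed other "well-behaved" distributions, whose parameters deteriorate as the covariance becomes ill-conditioned.

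For dense targets, isotropy is harmless, since unlabeled data suffice to whiten the distribution. For sparse targets it is a real restriction: it says that the features are uncorrelated. Even in linear regression, correlated features are the main obstacle to efficient attribute-efficient learning [3]. Recently, Chandrasekaran, Meka and Stavropoulos [4] showed that sparse regression is tractable for every covariance on *most* supports. They need $O(s^4(\ln\ln\kappa)^2\ln d/(\beta\epsilon^2))$ samples for squared error $\epsilon$, where $\kappa$ is a sparse condition number and $\beta$ is the fraction of excluded supports. Their noise is independent and mean-zero, and their bound is polynomial in $1/\epsilon$.

This leads to our *question*: can the guarantee of [1], including its polylogarithmic dependence on $d$ and $1/\epsilon$, be obtained without any assumption on the covariance?

### 1.1 Summary of our contributions

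We show that it can, on all but a prescribed fraction $\beta$ of the supports (Theorem 2). The exceptional supports are determined by the unlabeled distribution and the input parameters. On every other support, the coefficients of the target and the noise are adversarial.

The exceptional family is also unlikely under every *spread* distribution on supports (see Section 2), and the learner need not know that distribution. For instance, the support may be drawn from an unknown subset containing one percent of the features.

| Work | Log-concave marginal | Supports | Labels, up to logarithmic factors |
|---|---|---|---|
| [1] | isotropic | all | $s/(1-2\eta)^4$ |
| [2] | isotropic | all | $s/(1-2\eta)^2$ |
| **Theorem 2(a)** | **any covariance** | all but a $\beta$ fraction | $s^8/(\beta(1-2\eta)^2)$ |
| Theorem 2(b) | restricted condition number $\kappa$ | all | $s\kappa/(1-2\eta)^2$ |

*Table 1: Polynomial-time active learning of sparse halfspaces with $\eta$-bounded noise.*

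Part (a) is the main contribution. Part (b) shows that the same algorithm recovers the main theorem of [1], with the sharper isotropic bound that we credit to [2]. We have not optimized the exponent of $s$ in part (a).

### 1.2 An overview of our techniques

**1) Refinement over a dictionary.** Suppose the current estimate $w$ is within $\theta$ of the target $u$. Suppose also that $u-w$ has $\ell_1$ norm at most $\rho\theta$ in a known dictionary of polynomial size. Then exponential weights shrinks the error by a constant factor with $\tilde O(\rho^2/(1-2\eta)^2)$ labels. This combines the regret argument of [1], the update of [2], and the $\ell_1$-representations of [3].

**2) A new dictionary in every phase.** A preconditioner as in [4] gives $u$ a short representation at scale $\theta=1$, which only yields $\rho\propto1/\theta$. To keep $\rho$ polylogarithmic in $1/\theta$, we compute from $w$ a low-dimensional subspace that nearly contains *each* of the $s$ summands of $u$. This step uses no labels.

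**3) Pursuit with decoys.** If the summands were given separately, greedy selection would find such a subspace. We know only their approximate sum, and adaptively chosen projections can make the summands cancel. We therefore run a randomized greedy rule on the sum together with many random decoys.

We compare this run with an ideal run that sees the summands separately. The ideal run cannot tell summands from decoys, and each vector interacts with only a few others during it. Hence true summands rarely interact with each other, and merging them barely changes the distribution of the run.

## 2 Preliminaries

**Active learning in the PAC model.** Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$, $d\ge2$, with marginal $D_X$. The learner can draw $x\sim D_X$ and can request a label $y\sim D_{Y|X=x}$ for a drawn example. Write $h_w(x)=\mathrm{sign}(w\cdot x)$ and $\mathrm{err}(w)=\Pr_D(h_w(x)\ne y)$. We work with real arithmetic, and treat eigendecompositions and convex programs as polynomial-time primitives. The letters $c,C$ denote positive absolute constants that may change between occurrences.

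**Distributional assumptions.**

**Assumption 1.** There is a nonzero $u$, supported in a set $S\subseteq[d]$ of size $s$, such that $\Pr(y\ne h_u(x)\mid x)\le\eta<\frac12$ for all $x$. We write $\gamma=1-2\eta$.

**Assumption 2.** $D_X$ has mean zero and a log-concave density. Its covariance $\Sigma\succ0$ is arbitrary and unknown.

**Vectors.** We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$, and $\sigma_i=\|e_i\|_\Sigma$. The Euclidean projections onto a subspace $W$ and its complement are $\Pi_W$ and $\Pi_W^\perp$. For a finite *dictionary* $\Phi\subset\mathbb R^d$, let
$$\mathrm{cost}_\Phi(z)=\min\Big\{\sum_{v\in\Phi}|c_v|\,\|v\|_\Sigma:\ z=\sum_{v\in\Phi}c_vv\Big\}.$$
A matrix $A\succ0$ is *accurate* if $\frac12\Sigma\preceq A^2\preceq\Sigma$. In that case $\|Aw\|\le\|w\|_\Sigma\le\sqrt2\|Aw\|$.

**Supports.** For $\lambda\ge1$, a distribution on $s$-subsets of $[d]$ is *$\lambda$-spread* if $\Pr(I\subseteq S)\le(\lambda s/d)^{|I|}$ for all $I\subseteq[d]$. The uniform distribution is $1$-spread. The uniform distribution on the $s$-subsets of any set of at least $d/\lambda$ features is $\lambda$-spread.

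The restricted condition number $\kappa(S)\ge1$, as in [5], is the least $\kappa$ such that
$$\sum_{i\in S}\sigma_i^2z_i^2\le\kappa\|z\|_\Sigma^2\quad\text{whenever}\quad\sum_{i\notin S}\sigma_i|z_i|\le2\sum_{i\in S}\sigma_i|z_i|.$$
It equals $1$ for isotropic data. It can be arbitrarily large for all $S$ at once, for example when each feature has a near duplicate.

The following standard facts are verified in Appendix E.

**Lemma 1.** *Under Assumption 2, $\mathrm{poly}(d,\ln\frac1{\delta_0})$ unlabeled examples yield a matrix $A\succ0$ that is accurate with probability $1-\delta_0$. Let $A_0$ be accurate, and measure lengths, angles and orthogonality by $\|w\|_*=\|A_0w\|$. Then:*

1. *$\Pr(h_v(x)\ne h_w(x))$ is between $c$ and $C$ times the angle between $v$ and $w$.*
2. *If $\|w\|_*=1$ and $0<b\le c$, the band $\{|w\cdot x|\le b\}$ has probability at least $cb$.*
3. *Let $z^\perp$ be the component of $z$ orthogonal to $w$. Conditionally on this band, for all $t\ge0$,*
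$$\Pr\big(|z\cdot x|>b\|z\|_*+t\|z^\perp\|_*\big)\le Ce^{-t/C},\qquad \mathbb E|z\cdot x|\ge c\|z^\perp\|_*-b\|z\|_*.$$

## 3 Main Algorithm

The inputs are $\epsilon,\delta,\beta\in(0,1)$, the parameters $\eta,s,\lambda$, and a radius $\rho\ge1$. Set
$$k_0=\Big\lceil\log_8\frac{C}{\min(\epsilon,\gamma)}\Big\rceil,\qquad B=8^{k_0},\qquad\delta'=\frac{\delta}{4(k_0+1)},\qquad\delta_0=\frac{\beta\delta'^2}{8}.$$
Every covariance estimate uses Lemma 1 with fresh examples and failure probability $\delta_0$.

**Algorithm 1: Main algorithm**

1. Compute an estimate $A_0$, which defines $\|\cdot\|_*$.
2. Let $w_+=\text{Step}(0,1)$ and $w_-=-w_+$.
3. For each $w\in\{w_+,w_-\}$ and for $k=1,\dots,k_0$, compute $w'=\text{Step}(w,8^{-k})$. If one of $\pm w'$ is within $\|\cdot\|_*$-distance $2\cdot8^{-k}$ of $w$, replace $w$ by it.
4. Query the labels of $\lceil C\gamma^{-2}\ln\frac2\delta\rceil$ fresh examples. Return whichever of $w_+,w_-$ makes fewer mistakes.

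The call $\text{Step}(w,\theta)$ returns $\text{Refine}(w,\theta,\Phi)$, where $\Phi$ is the union of two parts:

- the outputs of $\lceil4\ln\frac1{\delta'}\rceil$ independent runs of $\text{Cover}(w/(\sqrt2\theta))$;
- the set $\Phi_0=\{e_1,\dots,e_d,\bar w-w\}$, where $\bar w$ minimizes $\sum_i\|e_i\|_*|v_i|$ subject to $\|v-w\|_*\le\theta$.

**The refinement procedure.** Let $V=\{w\pm\rho\theta v/\|v\|_*:v\in\Phi\setminus\{0\}\}$, and set
$$b=\frac{c\gamma\theta}{\rho},\quad T=\Big\lceil\frac{C\rho^2}{\gamma^2}\ln^3\frac{\rho|V|}{\gamma\delta'}\Big\rceil,\quad Y=C\rho\theta\ln\frac{T|V|}{\delta'},\quad\alpha=\frac1Y\sqrt{\frac{2\ln|V|}{T}}.$$

**Algorithm 2: Refine$(w,\theta,\Phi)$**

1. For $t=1,\dots,T$:
   - Let $w_t$ be the average of $v\in V$ with weights proportional to $\exp(\alpha\sum_{t'<t}y_{t'}\,v\cdot x_{t'})$.
   - Let $\hat w_t=w_t/\|w_t\|_*$, or any $\|\cdot\|_*$-unit vector if $w_t=0$.
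   - Draw $x_t$ from $D_X$ conditioned on $|\hat w_t\cdot x|\le b$, by rejection sampling, and query its label $y_t$.
2. Return the $\hat w_t$ that minimizes $\sum_{t'}\Delta(\hat w_t,\hat w_{t'})$, where $\Delta(v,v')=\min_\pm\|v\pm v'\|_*$.

**The covering procedure.** This procedure builds the dictionary. Its parameters are
$$p=\lceil2\log_2(dB)\rceil+12,\quad K=2sp,\quad R=64sp,\quad\xi=\frac1{128sp^{3/2}},$$
$$\tau=\frac{24\lambda^2s^2}{\beta},\quad m=\Big\lceil\frac{C\lambda^3s^6p^9}{\beta}\Big\rceil,\quad n=sm,\quad J=16Knp.$$
Let $\Gamma=\{1,1+\xi,(1+\xi)^2,\dots\}$, ending with the first term that is at least $2B$. Then $\Gamma\subset[1,4B]$ and $|\Gamma|=O(sp^{5/2})$.

**Algorithm 3: Cover$(w)$**

1. Compute an estimate $A$, with columns $A_i$. If $d\le n$, return the columns of $A^{-1}$.
2. Start with $\mu_i=\tau/(d\|A_i\|^2)$, and maintain $M=(\mathrm{Id}+\sum_i\mu_iA_iA_i^\top)^{-1}$. While some $i$ has $\mu_iA_i^\top MA_i<\tau/d$, double that $\mu_i$.
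3. Let $q_i=M^{1/2}A_i/\|M^{1/2}A_i\|$ and $z_0=M^{1/2}Aw$.
4. Draw $n-s$ independent *decoys* $gq_j$, with $(j,g)$ uniform on $[d]\times\Gamma$.
5. Run Pursuit on the list consisting of $z_0$ and the decoys. Let $W'$ be the span of its output and $z_0$.
6. Return the following vectors:
   - $A^{-1}v$, for $v$ in an orthonormal eigenbasis of $M$;
   - $A^{-1}M^{1/2}v$, for $v$ in an orthonormal basis of $W'$;
   - $A^{-1}M^{1/2}\Pi_{W'}^\perp q_i$, for $i\in[d]$.

Let $\varphi(x)=\sqrt{1+x^2}-1$. The *score* $N(x)$ of a finite list $x=(x_a)$ of reals is the unique $N>0$ such that
$$\frac RN+\sum_a\varphi\Big(\frac{x_a}N\Big)=K.\tag{1}$$
Large entries contribute linearly to (1), so merging a few entries cannot raise the score by much. Small entries contribute quadratically, so a large score forces a large Euclidean norm. Both properties are used in the analysis.

**Algorithm 4: Pursuit$((z_a)_a)$**

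1. Start with $W=\{0\}$. Repeat $J$ times, or until $W=\mathbb R^d$:
   - For each $j$ with $q_j\notin W$, let $\hat q_j=\Pi_W^\perp q_j/\|\Pi_W^\perp q_j\|$ and $N_j=N\big((\hat q_j\cdot z_a)_a\big)$.
   - Draw $j$ with probability proportional to $N_j^p$, and replace $W$ by $W+\mathbb Rq_j$.
2. Return $W$.

## 4 Performance Guarantees

Define
$$\rho_0=\sqrt2\big(\sqrt{2\tau}+\sqrt{J+1}+8sR\big),\qquad\text{so that}\qquad\rho_0^2=O(\lambda^3s^8p^{11}/\beta).$$

**Theorem 2 (Main result).** *Suppose Assumptions 1 and 2 hold. There is a family $\mathcal E$ of $s$-subsets of $[d]$, determined by $D_X$ and the inputs, that has probability at most $\beta$ under every $\lambda$-spread distribution and for which the following holds. In each of the two cases below, with probability $1-\delta$, Algorithm 1 returns $\tilde u$ with $\mathrm{err}(\tilde u)-\mathrm{err}(u)\le\epsilon$.*

*(a) $S\notin\mathcal E$ and $\rho=\sqrt2\rho_0$. The number of labels is*
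$$\frac{\lambda^3s^8}{\beta(1-2\eta)^2}\cdot\mathrm{polylog}\Big(d,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta},\frac\lambda\beta\Big).$$

*(b) $\kappa(S)\le\kappa$ and $\rho=10\sqrt{s\kappa}$, with (say) $\lambda=1$ and $\beta=\frac12$. The number of labels is*
$$\frac{s\kappa}{(1-2\eta)^2}\cdot\mathrm{polylog}\Big(d,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta},\kappa\Big).$$

*All implied constants are absolute. On the same event, the running time and the number of unlabeled examples are polynomial in $d,\rho,\lambda/\beta,1/\epsilon,1/\gamma,\ln\frac1\delta$ and the logarithm of the condition number of $\Sigma$.*

For $\lambda=1$, the family $\mathcal E$ contains at most a $\beta$ fraction of all supports. Appendix B derives Theorem 2 from the next two results.

**Covering step.** The cost of the error vector depends on the ratio $B$ between the size of the target and the current error only through $p=O(\ln(dB))$. The proof is in Appendix D.

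**Theorem 3 (Covering).** *There is a family $\mathcal E$, determined by $D_X$ and the inputs and of probability at most $\beta$ under every $\lambda$-spread distribution, with the following property. Let $u$ be supported in an $s$-set $S\notin\mathcal E$, with $\|u\|_\Sigma\le B$ and $\|u-w\|_\Sigma\le1$. Then with probability at least $\frac14$, $\mathrm{Cover}(w)$ returns a dictionary $\Phi$ with $\mathrm{cost}_\Phi(u-w)\le\rho_0$. The dictionary always has at most $3d$ elements.*

**Refinement step.** A short representation lets us reduce the error by a factor of eight, up to sign. The proof is in Appendix C.

**Theorem 4 (Refinement).** *Suppose $A_0$ is accurate, $\|u\|_*=1$, $\|w\|_*\le1$, $0<\theta\le1$, and $\mathrm{cost}_\Phi(u-w)\le\rho\theta$. Then with probability $1-\delta'$, $\mathrm{Refine}(w,\theta,\Phi)$ returns $w'$ with $\|w'\|_*=1$ and $\Delta(w',u)\le\theta/8$.*

## 5 Conclusion and Discussion

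On most supports, efficient active learning of sparse halfspaces with bounded noise needs no assumption on the covariance of a mean-zero log-concave distribution. Two gaps remain. The factor $s^8$ is far from the linear dependence available for isotropic data. We also do not handle the exceptional supports when they are ill-conditioned, and we do not prove that they are hard. For the corresponding worst-case problem in regression, no efficient algorithm is known [3, 4].

## A Additional Related Works

For worst-case sparse least squares with a sparse output, [6] gives conditional evidence that an essentially linear dependence on the restricted condition number is unavoidable.

The model of an arbitrary covariance and a typical support comes from [4]. Step 2 of Cover serves the same purpose as their preconditioner, and is a ridge version of Forster's radial isotropic scaling [7]. Pursuit is a form of simultaneous greedy approximation [8]. Randomized greedy selection appears in [9], and our selection rule is an exponential mechanism [10]. Summing squared per-step likelihood changes follows the idea of composition in differential privacy [11]. Lemma 8 uses a planting and second-moment computation like the one in [12]. Resolving the sign by refining first and validating afterwards follows [2].

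## B Proof of Theorem 2

We first record the usual restricted eigenvalue argument.

**Lemma 5.** *If $A_0$ is accurate and $\|u-w\|_*\le\theta$, then $\mathrm{cost}_{\Phi_0}(u-w)\le10\sqrt{s\kappa(S)}\,\theta$.*

*Proof.* Let $z=u-\bar w$. Since $u$ is feasible for the program defining $\bar w$, we have $\sum_{i\notin S}\|e_i\|_*|z_i|\le\sum_{i\in S}\|e_i\|_*|z_i|$. As $\|e_i\|_*\le\sigma_i\le\sqrt2\|e_i\|_*$, the vector $z$ lies in the cone defining $\kappa(S)$. Hence
$$\sum_i\sigma_i|z_i|\le3\sqrt{s\kappa(S)}\,\|z\|_\Sigma\le6\sqrt{2s\kappa(S)}\,\theta.$$
Adding $\|\bar w-w\|_\Sigma\le\sqrt2\theta$ proves the claim. ∎

*Proof of Theorem 2.* Take $\mathcal E$ from Theorem 3. The algorithm computes at most $2(k_0+1)\cdot4/\delta'=2\delta/\delta'^2$ covariance estimates. All are accurate except with probability $\delta/4$. Fix an accurate $A_0$, and rescale $u$ so that $\|u\|_*=1$.

**One call.** Consider $\text{Step}(w,\theta)$ with $\|u-w\|_*\le\theta$, $\|w\|_*\le1$ and $1/B\le\theta\le1$. In case (a), the pair $(u,w)/(\sqrt2\theta)$ satisfies the hypotheses of Theorem 3. So $\mathrm{cost}_\Phi(u-w)\le\rho\theta$ except with probability $(3/4)^{4\ln(1/\delta')}\le\delta'$. In case (b), Lemma 5 gives the same bound. By Theorem 4, the call returns $w'$ with $\Delta(w',u)\le\theta/8$, except with total probability $2\delta'$.

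**Induction.** After step 2, one of $w_\pm$ is within $\frac18$ of $u$; call it the correct candidate. Suppose it is within $8^{-k}$ of $u$ at the start of phase $k$. Then one of $\pm w'$ is within $8^{-k-1}$ of $u$. That vector passes the distance test, and its negative does not. So except with probability $2(k_0+1)\delta'=\delta/2$, the correct candidate ends within $8^{-k_0-1}$ of $u$.

**The sign.** The other candidate starts within $\frac18$ of $-u$ and moves by at most $\sum_{k\ge1}2\cdot8^{-k}=\frac27$. It therefore ends at an obtuse angle to $u$.

Excess error lies between $\gamma$ and $1$ times the probability of disagreeing with $h_u$. By Lemma 1, the wrong candidate has excess error at least $c_1\gamma$, for an absolute constant $c_1>0$. By the choice of $k_0$, the correct candidate has excess error at most $\min(\epsilon,c_1\gamma/2)$. Hoeffding's inequality shows that step 4 returns it except with probability $\delta/8$.

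**Resources.** There are $2k_0+1$ calls to Refine, each with $|V|=O(d\ln\frac1{\delta'})$. The number of labels is therefore
$$O\Big(\frac{k_0\rho^2}{\gamma^2}\ln^3\frac{\rho d}{\gamma\delta'}\Big),$$
which gives both bounds. Each band has probability at least $cb\ge c\gamma/(\rho B)$, so rejection sampling takes polynomial time except with probability $\delta/8$. Lemma 6 below bounds the loop in Cover, and all other steps are polynomial. The failure probabilities sum to $\delta$. ∎

## C Analysis of Refinement: Proof of Theorem 4

Since $\|v\|_*\le\|v\|_\Sigma$, the cost assumption gives $u\in\mathrm{conv}\,V$. By Lemma 1 and a union bound, with probability $1-\delta'/2$ we have $|(v-w)\cdot x_t|\le Y$ for all $v\in V$ and all $t$.

For gains in $[-Y,Y]$, exponential weights with our step size has regret at most $Y\sqrt{2T\ln|V|}$ [13, Theorem 2.2]. Apply this to the gains $y_t(v-w)\cdot x_t$, noting that the shift by $w$ does not affect the weights. Also $|w_t\cdot x_t|\le b\|w_t\|_*\le2\rho b$. So $Z_t=y_t\,u\cdot x_t$ satisfies
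$$\sum_tZ_t\le2\rho bT+Y\sqrt{2T\ln|V|}.\tag{2}$$

Let $\vartheta_t$ be the length of the component of $u$ orthogonal to $\hat w_t$. Then $\vartheta_t\le\|u-w_t\|_*\le2\rho\theta$. Write $\mathbb E_{t-1}$ for expectation given the past. Assumption 1 and Lemma 1 give
$$\mathbb E_{t-1}Z_t\ge\gamma\,\mathbb E_{t-1}|u\cdot x_t|\ge\gamma(c\vartheta_t-b).\tag{3}$$

We use the following bound from [1, appendix on probability tail bounds]. If $\Pr_{t-1}(|Z_t|>a)\le C_1e^{-a/\sigma}$ for all $a\ge0$ and all $t$, where $C_1\ge1$, then with probability $1-\delta_1$,
$$\Big|\sum_t(Z_t-\mathbb E_{t-1}Z_t)\Big|\le16\sigma(1+\ln C_1)\Big(\sqrt{2T\ln\tfrac2{\delta_1}}+\ln\tfrac2{\delta_1}\Big).$$
By Lemma 1, this applies with $C_1=O(1)$ and $\sigma=O(\rho\theta)$. Take $\delta_1=\delta'/2$ and combine with (2) and (3). With probability $1-\delta'$,
$$\frac1T\sum_t\vartheta_t\le\frac C\gamma\Big(\rho b+\frac{\rho\theta\ln^{3/2}(T|V|/\delta')}{\sqrt T}\Big)\le\frac\theta{40},$$
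by the choice of $b$ and $T$.

We have $\Delta(\hat w_t,u)\le\sqrt2\vartheta_t$, so the average $\bar\Delta$ of these distances is at most $\sqrt2\theta/40$. The function $\Delta$ satisfies the triangle inequality. Some iterate is within $\bar\Delta$ of $u$, and its average distance to the iterates is at most $2\bar\Delta$. The returned iterate has no larger average distance. It is therefore within $3\bar\Delta<\theta/8$ of $u$. ∎

## D Analysis of Covering: Proof of Theorem 3

If $d\le n$ and $A$ is accurate, the columns of $A^{-1}$ give cost at most $\sqrt{2d}\le\rho_0$, so we can take $\mathcal E=\emptyset$. From now on assume $d>n$. Note that $n\ge2\tau$.

### D.1 Scaling the features

**Lemma 6.** *Step 2 of Cover ends after $O(d\ln(d\cdot\mathrm{cond}(A)))$ doublings. At that point,*
$$0\prec M\preceq\mathrm{Id},\qquad\mathrm{tr}(\mathrm{Id}-M)\le2\tau,\qquad\sum_iq_iq_i^\top\preceq\frac d\tau\,\mathrm{Id}.$$

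*Proof.* Let $L_i=\mu_iA_i^\top MA_i$. Initially $L_i\le\tau/d$. Doubling $\mu_i$ decreases $M$, so it at most doubles $L_i$ and increases no other $L_j$. Thus $L_i\le2\tau/d$ throughout.

Let $\nu$ be a unit vector orthogonal to all columns except $A_i$. Then $(A_i\cdot\nu)^2=\|A\nu\|^2\ge\lambda_{\min}(A^2)$. By Cauchy–Schwarz,
$$L_i\ge\frac{\mu_i(A_i\cdot\nu)^2}{\nu^\top M^{-1}\nu}=\frac{\mu_i(A_i\cdot\nu)^2}{1+\mu_i(A_i\cdot\nu)^2}.$$
Since $\tau/d\le\frac12$, the weight $\mu_i$ is never doubled after it reaches $1/\lambda_{\min}(A^2)$. This bounds the number of doublings.

At the end, every $L_i$ lies in $[\tau/d,2\tau/d]$. The remaining claims follow from the identity $\sum_iL_iq_iq_i^\top=\mathrm{Id}-M$. ∎

### D.2 Comparing the real and the ideal pursuit

Fix the unit vectors $q_1,\dots,q_d$, and let $f_0=1/(1000s^2p^2)$.

**Lemma 7.** *Let $(z_a)$ be a list of $n$ vectors $z_a=g_aq_{j_a}$ with $g_a\in\Gamma$. There are numbers $F(a,a')\ge0$, depending only on this list, with $\sum_{a,a'}F(a,a')\le64Kpn$ and the following property.*

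*Let $I$ be a set of $s$ positions with $\sum_{a\ne a'\in I}F(a,a')\le f_0$. Let*
$$z_0=\sum_{a\in I}\omega_az_a+z_{\rm err},\qquad1-\xi\le|\omega_a|\le1,\qquad\|z_{\rm err}\|\le2s.$$
*Then with probability at least $\frac12$, Pursuit on $z_0$ and $(z_a)_{a\notin I}$ returns a subspace within distance $8R$ of all $n$ vectors $z_a$.*

*Proof.* The function $\varphi$ is even and convex, with $|\varphi'|\le1$ and $\varphi''\le1$. It satisfies
$$|x|-1\le\varphi(x)\le\min(|x|,x^2/2),\qquad\min(4,x^2)\le4\varphi(x).\tag{4}$$
Integrating $\varphi'(t+x')-\varphi'(t)$ over $t$ from $0$ to $x$ gives
$$|\varphi(x+x')-\varphi(x)-\varphi(x')|\le|x|\min(2,|x'|).\tag{5}$$

Call the run in the statement *real*, and call the run on the full list $(z_a)$ *ideal*. For a subspace $W$, put $r_a=\|\Pi_W^\perp z_a\|$ and $r=\max_ar_a$, over the full list. For the analysis, stop both runs as soon as $r\le8R$, and call this *success*. Later steps would only enlarge $W$. Each run has at most $d$ steps.

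**Step 1: the ideal run succeeds.** Consider a step that selects $j$, and write $x_a=\hat q_j\cdot z_a$ and $N=N_j$. The step decreases $r_a^2$ by exactly $x_a^2$. Call the step *good* if $N$ is at least half of the largest score. Given the past, a step fails to be good with probability at most $d2^{-p}$. So the expected number of steps that are not good is at most $d^22^{-p}\le2^{-12}$.

If $r_a=r$, the candidate $j_a$ has an entry equal to $r$. By (1) and (4), its score is at least $r/(K+1)$. On a good step we therefore have
$$KN\ge r/4>2R.\tag{6}$$
So $R/N\le K/2$, and (1) and (4) give
$$\sum_ax_a^2\ge KN^2\ge\frac{r^2}{16K}\ge\frac1{16Kn}\sum_ar_a^2.$$
Initially $\sum_ar_a^2\le16nB^2\le e^p$. Hence success occurs within $J=16Knp$ steps if all steps are good. The ideal run thus succeeds with probability at least $1-2^{-12}$.

**Step 2: the interaction numbers.** At each ideal step define
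$$\alpha_a=\frac{|x_a|}{KN},\qquad\psi_a=\min\Big(2,\frac{|x_a|}N\Big),$$
and set
$$F(a,a')=\mathbb E\sum_{\text{good steps}}\alpha_a^2\psi_{a'}^2.$$
By (1) and (4), $\sum_a\psi_a^2\le4K$ at every step. By (6), $\alpha_a^2\le16x_a^2/\max(r_a^2,1)$ on a good step. Since $x_a^2$ is the decrease in $r_a^2$,
$$\sum_{\text{good steps}}\alpha_a^2\le16\int_0^{16B^2}\frac{dt}{\max(t,1)}\le16p.\tag{7}$$
These two bounds give $\sum_{a,a'}F(a,a')\le64Kpn$.

**Step 3: the effect of merging on one score.** Fix any $W$ and any candidate $j$, with $x_a,N,\alpha_a,\psi_a$ as above. Let $x_0=\hat q_j\cdot z_0$, and let $N'$ be the real score of $j$. Define
$$\zeta=\frac1K\Big[\varphi\Big(\frac{x_0}N\Big)-\sum_{a\in I}\varphi\Big(\frac{x_a}N\Big)\Big].$$
The function $\Psi(t)=Rt+\varphi(tx_0)+\sum_{a\notin I}\varphi(tx_a)$ is convex and increasing on $t\ge0$, with $\Psi(0)=0$. It satisfies $\Psi(1/N')=K$ and $\Psi(1/N)=K(1+\zeta)$. As $\Psi(t)/t$ is nondecreasing, $N'/N$ lies between $1$ and $1+\zeta$.

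By (1), $KN\ge R$. Since $|x_0|\le2s+\sum_{a\in I}|x_a|$, the first part of (4) gives
$$\zeta\le\frac{2s}R+\frac sK\le\frac1p.$$
Consequently, the ratio $\ell=(N'/N)^p$ of the real weight to the ideal weight satisfies
$$|\ell-1|\le\min(2,\,2p|\zeta|).\tag{8}$$

To bound $|\zeta|$, first remove $z_{\rm err}$ and replace each $\omega_a$ by its sign, using $|\varphi'|\le1$. Then apply (5) to one summand at a time. This gives
$$|\zeta|\le\frac{|\hat q_j\cdot z_{\rm err}|}R+\xi\sum_{a\in I}\alpha_a+\sum_{a\ne a'\in I}\alpha_a\psi_{a'}.$$
By (8) and Cauchy–Schwarz,
$$(\ell-1)^2\le12p^2\Big[\frac{(\hat q_j\cdot z_{\rm err})^2}{R^2}+\xi^2s\sum_{a\in I}\alpha_a^2+s^2\sum_{a\ne a'\in I}\alpha_a^2\psi_{a'}^2\Big].\tag{9}$$

**Step 4: summing along the ideal run.** Let $\chi=\mathbb E\sum_{\text{steps}}(\ell-1)^2$, where the expectation is over the ideal run and $\ell$ is evaluated at the selected index. The selected vectors $\hat q_j$ are orthonormal, so $\sum_{\text{steps}}(\hat q_j\cdot z_{\rm err})^2\le4s^2$. Use (9), (7) and the hypothesis on $F$ for the good steps, and $|\ell-1|\le2$ for the others. This yields
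$$\chi\le\frac4{2^{12}}+12p^2\Big[\frac{4s^2}{R^2}+16\xi^2s^2p+s^2f_0\Big]=\frac1{1024}+\frac{12}{1024}+\frac{12}{1024}+\frac{12}{1000}<\frac1{20}.$$

**Step 5: change of measure.** Let $\mathsf P$ and $\mathsf Q$ be the laws of the stopped index sequences of the ideal and real runs. Let $\mathsf Q'$ be the law obtained by multiplying each ideal weight by $\ell'=\max(\ell,\frac12)$, with the same stopping rule.

Given the past, the one-step KL divergence of $\mathsf P$ relative to $\mathsf Q'$ is
$$\ln\mathbb E\ell'-\mathbb E\ln\ell'\le\mathbb E[\ell'-1-\ln\ell']\le\mathbb E(\ell-1)^2.$$
Here expectations are over the ideal step, and we used $t-1-\ln t\le(t-1)^2$ for $t\ge\frac12$. By the chain rule and Pinsker's inequality, the total variation distance between $\mathsf P$ and $\mathsf Q'$ is at most $\sqrt{\chi/2}$.

Let $\mathcal A$ be the set of successful sequences in which every selected index has $\ell\ge\frac12$. Step 1 and Markov's inequality give $\mathsf P(\mathcal A)\ge1-2^{-12}-4\chi$. Along a sequence in $\mathcal A$, the selected indices have the same weights under $\mathsf Q$ and $\mathsf Q'$, and the normalizing sums under $\mathsf Q$ are no larger. Hence
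$$\mathsf Q(\mathcal A)\ge\mathsf Q'(\mathcal A)\ge1-2^{-12}-4\chi-\sqrt{\chi/2}>\tfrac12.\qquad∎$$

### D.3 Hiding the support among the decoys

The coefficients of the target may depend on its whole support. The true summands are therefore not exactly exchangeable with the decoys. The next lemma gives the approximate statement that we need.

**Lemma 8.** *Let $\Omega$ be a finite set, $\Lambda\ge1$ and $m\ge s\Lambda$. Let $X\in\Omega^s$ be random. Suppose that for every $I\subseteq[s]$, the density $f_I$ of $X_I$ relative to the uniform law is at most $\Lambda^{|I|}$.*

*Draw $\pi$ uniformly from $[m]^s$, independently of $X$. Form an array $U\in\Omega^{[s]\times[m]}$ with $U_{k,\pi_k}=X_k$ and all other entries independent and uniform. Let $\mathbb E_0$ refer instead to an entirely uniform array that is independent of $\pi$. Then for $k\ne l$ and any $H=H(U,\pi_k,\pi_l)\in[0,1]$,*
$$\mathbb EH\le2\Lambda^2\,\mathbb E_0H+s\Lambda^3/m.$$

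*Proof.* Write $f=f_{[s]}$ and $U_\pi=(U_{i,\pi_i})_{i\in[s]}$. Relative to the null law, $(U,\pi)$ has density $f(U_\pi)$. So $(U,\pi_k,\pi_l)$ has density $Z=\mathbb E_0[f(U_\pi)\mid U,\pi_k,\pi_l]$. Conditioning $Z$ on $\pi_k,\pi_l$ and the two corresponding entries gives $Z_0=f_{\{k,l\}}(U_{k,\pi_k},U_{l,\pi_l})\le\Lambda^2$.

Let $\pi'$ agree with $\pi$ at $k$ and $l$, and be drawn afresh elsewhere. Then $\mathbb E_0Z^2=\mathbb E_0[f(U_\pi)f(U_{\pi'})]$. The probability that $\pi$ and $\pi'$ agree exactly on $I\supseteq\{k,l\}$ is at most $m^{2-|I|}$. Given this event, the expectation is $\mathbb E_0f_I^2\le\Lambda^{|I|}$. For $I=\{k,l\}$ it equals $\mathbb E_0Z_0^2$. Therefore
$$\mathbb E_0(Z-Z_0)^2=\mathbb E_0Z^2-\mathbb E_0Z_0^2\le\Lambda^2\big((1+\Lambda/m)^s-1\big)\le2s\Lambda^3/m.$$
Now use $\mathbb EH=\mathbb E_0[ZH]$ and $ZH\le Z_0H+\frac12H+\frac12(Z-Z_0)^2$. ∎

### D.4 Completing the proof

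Let $\mathcal E$ consist of the $s$-sets $S$ for which some pair $(u,w)$ as in Theorem 3 has success probability below $\frac14$. Fix one such pair for each $S\in\mathcal E$, and take $u=w=0$ for all other $S$.

Draw $S$ from a $\lambda$-spread distribution, list it in uniformly random order as $i_1,\dots,i_s$, and run Cover on the associated $w$. The matrix $A$ and the decoy pairs $(j,g)$ are independent of $S$. Write
$$M^{1/2}Au=\sum_{k=1}^sc_kq_{i_k}.$$
Let $g_k$ be the least element of $\Gamma$ that is at least $|c_k|$, or $1$ if there is none. We define three bad events.

**Event 1: $A$ is not accurate.** This has probability at most $\delta_0\le\beta/6$.

**Event 2: $\sum_{k\ne l}(q_{i_k}\cdot q_{i_l})^2>\frac14$.** Given $A$, spreadness and Lemma 6 bound the mean of this sum by $(\lambda s/d)^2\cdot d^2/\tau=\beta/24$. So the event has probability at most $\beta/6$.

**Event 3: the true summands interact.** Condition on $A$, and let $X_k=(i_k,g_k)\in\Omega=[d]\times\Gamma$. For $I\subseteq[s]$ of size $t$, the tuple $(i_k)_{k\in I}$ takes any given value with probability at most
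$$\frac{(\lambda s/d)^t}{s(s-1)\cdots(s-t+1)}\le\Big(\frac{e\lambda}d\Big)^t.$$
So $X$ satisfies the hypothesis of Lemma 8 with $\Lambda=e\lambda|\Gamma|=O(\lambda sp^{5/2})$, and $m\ge s\Lambda$.

Form the array $U$ of that lemma, using the algorithm's $n-s$ decoys as the other entries. Regard an entry $(j,g)$ as the vector $gq_j$, and let $F$ be given by Lemma 7 for this list. With $A$ fixed, $F$ is a function of $U$ alone. Put $a_k=(k,\pi_k)$. Event 3 is that $\sum_{k\ne l}F(a_k,a_l)>f_0$.

On this event, the variables $H_{kl}=\min(1,F(a_k,a_l)/f_0)$ sum to at least $1$. Under the null law, $\sum_{k\ne l}\mathbb E_0H_{kl}\le64Kpn/(m^2f_0)$. By Lemma 8, Event 3 has probability at most
$$2\Lambda^2\,\frac{64Kpn}{m^2f_0}+\frac{s^3\Lambda^3}m=O\Big(\frac{\lambda^3s^6p^9}m\Big)\le\frac\beta6,$$
provided the constant in $m$ is large enough.

**Outside the bad events.** Suppose none of the three events occurs. The Gram matrix of the $q_{i_k}$ is then at least $\frac12\mathrm{Id}$. Since $\|M^{1/2}Au\|\le B$, we get $|c_k|\le\sqrt2B$, and so $g_k\ge|c_k|$.

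If $|c_k|\ge1$, then $\omega_k=c_k/g_k$ has absolute value in $[1-\xi,1]$. If $|c_k|<1$, then $g_k=1$, and a suitable $\omega_k=\pm1$ satisfies $|c_k-\omega_kg_k|\le1$. Also $\|z_0-M^{1/2}Au\|\le1$. Thus
$$z_0=\sum_k\omega_kg_kq_{i_k}+z_{\rm err},\qquad\|z_{\rm err}\|\le s+1\le2s.$$
By Lemma 7, with probability at least $\frac12$ over the choices of Pursuit,
$$|c_k|\,\|\Pi_{W'}^\perp q_{i_k}\|\le8R\qquad\text{for all }k.\tag{10}$$

Suppose (10) holds, and let $v^\star=A(u-w)$, so that $\|v^\star\|\le1$. Since $z_0\in W'$,
$$v^\star=(\mathrm{Id}-M)v^\star+M^{1/2}\Pi_{W'}M^{1/2}v^\star+\sum_kc_kM^{1/2}\Pi_{W'}^\perp q_{i_k}.$$
We bound the three terms in turn.

- In the eigenbasis of $M$, the first term has coefficients of $\ell_1$ norm at most $\big(\mathrm{tr}[(\mathrm{Id}-M)^2]\big)^{1/2}\le\sqrt{2\tau}$.
- In an orthonormal basis of $W'$, the vector $\Pi_{W'}M^{1/2}v^\star$ has coefficients of $\ell_1$ norm at most $\sqrt{J+1}$.
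- By (10), the summands of the last term have total length at most $8sR$.

Now apply $A^{-1}$, and use $M\preceq\mathrm{Id}$ and $\|A^{-1}v\|_\Sigma\le\sqrt2\|v\|$. This gives $\mathrm{cost}_\Phi(u-w)\le\rho_0$.

We have shown that Cover succeeds with conditional probability at least $\frac12$ when no bad event occurs. For $S\in\mathcal E$, its success probability is below $\frac14$. Given such an $S$, a bad event therefore occurs with probability above $\frac12$. The bad events have total probability at most $\beta/2$, so $\Pr(S\in\mathcal E)\le\beta$. ∎

## E Basic Facts about Log-concave Distributions

We use the following results. Linear images of log-concave distributions are log-concave, and one-dimensional isotropic ones satisfy $\Pr(|x|>t)\le e^{1-t}$ [14]. An isotropic log-concave density $f$ on $\mathbb R^2$ satisfies $f(z)\ge c$ for $\|z\|\le c$ [14, Theorem 5.14], and $f(z)\le Ce^{-\|z\|/C}$ everywhere [15].

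*Proof of Lemma 1.* The vector $\tilde x=\Sigma^{-1/2}x$ is isotropic, so $\|\tilde x_i\tilde x_j\|_{L^r}\le Cr^2$. By the Marcinkiewicz–Zygmund inequality, each entry of its empirical second-moment matrix on $n'$ examples has $L^r$ error at most $Cr^{5/2}/\sqrt{n'}$.

Take $r=2+\ln(d^2/\delta_0)$ and $n'=\lceil Cd^2r^5\rceil$. By Markov's inequality, all entries have error at most $1/(4d)$ with probability $1-\delta_0$. The empirical second-moment matrix $\hat\Sigma$ of $x$ then lies between $\frac34\Sigma$ and $\frac54\Sigma$, so $A=(\frac23\hat\Sigma)^{1/2}$ is accurate. In any case $A\succ0$ almost surely.

For the remaining claims, write $w\cdot x=(A_0w)\cdot(A_0^{-1}x)$. The covariance of $A_0^{-1}x$ lies between $\mathrm{Id}$ and $2\,\mathrm{Id}$. Its two-dimensional marginals therefore obey the density bounds above, with different absolute constants. Integrating these bounds over a double wedge gives item 1, and integrating over a strip gives item 2.

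Conditionally on the strip, the coordinate along $z^\perp$ has density at most $Ce^{-|t|/C}$. It therefore has exponential tails and mean absolute value at least $c$. The component of $z$ along $w$ contributes at most $b\|z\|_*$ to $|z\cdot x|$. This proves item 3. ∎
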